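# Improved Barrier Parameters for Convex Approximations of Packing and Covering Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Let a cone $\mathbf K$ with a $\vartheta_-$-self-concordant barrier be cut by linear matrix inequalities of total size $N$ whose linear parts are positive on $\mathbf K$. Tunçel and Nemirovski approximated the resulting packing set, within relative accuracy $\delta$, by a set with barrier parameter $O(k\ln^2N)$, where $k=\vartheta_-/\delta^2$. We reduce this to $O(k\ln^2(2+N/k))$ for every $\mathbf K$, and we allow mixed packing and covering constraints in hyperbolicity cones of total degree $N$.

For $m$ linear packing constraints, and $\mathbf K$ a product of cones with bounded barrier parameters, we obtain $O(\vartheta_-+k\ln(1+m/k))$. This order is optimal in the worst case over products of Lorentz cones when $m\ge\vartheta_-$ and $\delta\le1/128$.

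Finally, we treat packing constraints in arbitrary cones with $\nu$-self-concordant barriers. Our bound is quadratic in $\nu$ for general $\mathbf K$ and linear in $\nu$ for the products above, and linear growth is necessary in the worst case.

**Keywords:** self-concordant barriers, packing-covering problems, hyperbolic polynomials, semidefinite programming, lower bounds

**AMS Subject Classification:** 90C25, 90C51, 90C22, 52A41

## 1 Introduction

The standard iteration bound of an interior-point method is proportional to $\sqrt\vartheta$, where $\vartheta$ is the parameter of the barrier. Suppose that a set in $\mathbb R^n$ is given by linear or matrix inequalities of total size $N$. Two kinds of bounds on $\vartheta$ are then available:

- the logarithmic barrier has parameter $N$;
- the universal and entropic barriers have parameter $O(n)$ [2, 9, 14], and Lewis weight barriers come within polylogarithmic factors of this, for polytopes [8] and for spectrahedra [19].

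Neither kind helps when $n$ and $N$ are both very large. Tunçel and Nemirovski [20] found a way out for *packing sets*
$$G=\{x\in\mathbf K:\ \mathcal A_ix\preceq I,\ i=1,\dots,m\}.$$
Here the *primary* cone $\mathbf K$ has a $\vartheta_-$-self-concordant barrier, and the linear maps $\mathcal A_i$ send $\mathbf K$ into semidefinite *secondary* cones.

Call a closed convex set $\tilde G$ a *$\delta$-approximation* of $G$ if $(1-\delta)G\subseteq\tilde G\subseteq G$, where $\delta\in(0,1)$. Their main theorem [20, Theorem 4.2] gives a $\delta$-approximation with barrier parameter
$$O(k\ln^2N),\qquad k:=\vartheta_-/\delta^2. \tag{1}$$
Their Theorem 4.1 is a conic variant, for packing and for covering. They ask whether other partial orders, hyperbolic ones in particular, can be treated, and whether the dependence on the accuracy can be improved. We know of no later published improvement of (1) that is free of the dimension.

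Our results are as follows.

- **Every primary cone.** The bound (1) improves to $O(k\ln^2(2+N/k))$. The barrier is explicit, packing and covering constraints may be mixed, and the secondary cones may be hyperbolicity cones of total degree $N$ (Theorem 3.1).
- **The first power of the logarithm.** Let $\mathbf K$ be a product of cones with barrier parameters $\vartheta_j$, and put $k_*:=\delta^{-2}\sum_j\vartheta_j^2$. For $m$ packing constraints of size at most $\ell$ we obtain $O(k_*[\ell+\ln(2+m/k_*)])$ (Theorem 4.1). For products of half-lines and of Lorentz, exponential and power cones, $k_*=O(k)$.
- **Arbitrary partial orders.** For $m$ packing constraints whose secondary cones merely have $\nu$-self-concordant barriers, we obtain (Theorem 5.1)
$$O\big(k[\nu^2\ln^2(2/\delta)+\ln^2(2+m/k)]\big)\quad\text{and}\quad O\big(k_*[\nu\ln(2/\delta)+\ln^2(2+m/k_*)]\big).$$
- **Lower bounds.** Let $\delta\le1/128$ and $m\ge2$. In the worst case over products of Lorentz cones, $m$ linear constraints force $\vartheta=\Omega(k\ln(1+m/k))$, and $m$ conic constraints force $\vartheta=\Omega(\nu\min\{m,k\})$ (Theorem 6.1).

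For example, take one Lorentz cone in $\mathbb R^n$, a fixed small $\delta$, and about $\exp\{\sqrt n\}$ linear constraints. All the earlier bounds quoted above are of order at least $n$. The true worst-case order is $\sqrt n$.

Two limitations should be stated at once. First, when $\mathbf K$ has large factors or the matrix blocks are large, a factor of up to $\ln(2+N/k)$ still separates our upper and lower bounds. Second, we make no claims about running time. The two bounds involving $k_*$ use an ellipsoid that we only prove to exist, and the barrier of Theorem 4.1 involves a high-dimensional integral.

Section 2 sets up the barrier calculus. Sections 3, 4 and 5 contain the three upper bounds, and Section 6 the lower bounds. One derivative computation is deferred to the appendix.

## 2 The Set-Up and the Barrier Calculus

All $O(1)$'s are absolute constants. Once a point and a direction $h$ are fixed, $g',g'',g'''$ denote the derivatives of $g$ along $h$.

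**Definition 2.1** *A $\mathcal C^3$ function $F$ with positive definite Hessian on an open convex set is* self-concordant *if it tends to $+\infty$ at the boundary and $|F'''|\le2(F'')^{3/2}$. If also $(F')^2\le\vartheta F''$, it is a* $\vartheta$-self-concordant barrier ($\vartheta$-s.c.b.) *for the closure $Q$ of that set.*

Write $|h|_x:=(D^2F(x)[h,h])^{1/2}$, and let $|\cdot|_x^*$ be the dual norm. We use the following facts about a $\vartheta$-s.c.b. [14, Chapter 2], [13, Chapter 5].

- **(B1)** If $|h|_x\le1$, then $x+h\in Q$. So if $Q$ is a cone, $|a|^*_x\le\langle a,x\rangle$ for $a\in Q^*$.
- **(B2)** $|u|_x\le-DF(x)[u]$ for every recession direction $u$ of $Q$.
- **(B3)** $DF(x)[y-x]\le\vartheta$ for $y\in Q$. Moreover $\exp\{-F/\vartheta\}$ is concave and $\vartheta\ge1$.

All cones are closed, convex and pointed, with nonempty interior. The primary cone $\mathbf K\subset\mathbb R^n$ has a $\vartheta_-$-s.c.b. $F_-$. For $i=1,\dots,m$ we are given a secondary cone $\mathbf C_i$, a point $e_i\in\operatorname{int}\mathbf C_i$, and a linear map $\mathcal A_i$ with $\mathcal A_i\mathbf K\subseteq\mathbf C_i$. The order induced by $\mathbf C_i$ is written $\preceq$, and
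$$G:=\{x\in\mathbf K:\ \mathcal A_ix\preceq e_i,\ i=1,\dots,m\}.$$
By (B1) for $F_-$,
$$-|h|_x\,\mathcal A_ix\preceq\mathcal A_ih\preceq|h|_x\,\mathcal A_ix\qquad(x\in\operatorname{int}\mathbf K). \tag{2}$$

The first lemma combines the compatibility calculus of [14] with the standard barrier for a sublevel set [13, Section 5.1].

**Lemma 2.1** *Let $g\ge0$ be a convex $\mathcal C^3$ function on an open convex set $\Omega$, tending to $+\infty$ at $\partial\Omega$. Let $R\ge1$, and suppose that $\Omega_R:=\{x\in\Omega\cap\operatorname{int}\mathbf K:g(x)<R\}$ is nonempty. Suppose that on $\Omega_R$, for some $c,\beta\ge0$,*
$$|g'''|\le2c\,(g'')^{3/2}+\beta|h|_x\,g''.$$
*Then*
$$\Phi(x):=-4(c+1)^2R\,\ln(R-g(x))+(\beta+1)^2F_-(x)$$
*is an s.c.b. for $\operatorname{cl}\Omega_R$ with parameter $4(c+1)^2R+(\beta+1)^2\vartheta_-$. The set $\operatorname{cl}\Omega_R$ contains every $x\in\Omega\cap\mathbf K$ with $g(x)<R$.*

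**Proof.** Put $\omega=R-g\in(0,R]$, $\Psi=-\ln\omega$, $a=g'/\omega$ and $b=g''/\omega$. Then
$$\Psi'=a,\qquad\Psi''=a^2+b,\qquad\Psi'''=g'''/\omega+3ab+2a^3.$$
Squaring shows that $|3ab+2a^3|\le2(a^2+b)^{3/2}$. Hence
$$|\Psi'''|\le2(c+1)\sqrt R\,(\Psi'')^{3/2}+\beta|h|_x\Psi''.$$
Let $u$ and $v$ be the second derivatives of the two terms of $\Phi$. We get
$$|\Phi'''|\le u^{3/2}+u\sqrt v+2v^{3/2}\le2(u+v)^{3/2}.$$
The bound on $\Phi'$ follows from $(\Psi')^2\le\Psi''$ and the Cauchy–Schwarz inequality.

A boundary point of $\Omega_R$ either lies in $\partial\mathbf K$, or lies in $\Omega$ and has $g=R$. In both cases $\Phi\to+\infty$. For the last assertion, perturb $x$ into $\operatorname{int}\mathbf K$. ■

The second lemma is the usual rule for partial minimization.

**Lemma 2.2** *Let $W(y,u)$ be convex and $\mathcal C^3$, with $D^2_{uu}W\succ0$, and let $w(y)=\min_uW(y,u)$ be attained at $u(y)$ for every $y$. Then $w$ is convex and $\mathcal C^3$. Its first three derivatives along $h$ equal those of $W$ along $\hat h=(h,Du(y)[h])$, and*
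$$w''=\min_vD^2W[(h,v),(h,v)].$$

**Proof.** By the implicit function theorem $u(\cdot)$ is $\mathcal C^2$, hence so is $Dw=D_yW$. Differentiating $D_uW=0$ gives $D^2W[\hat h,(0,v)]=0$ for all $v$. This identity gives the minimality, and it removes the term containing $D^2u$ from $w'''$. ■

## 3 Hyperbolic Packing-Covering Constraints

A homogeneous polynomial $P$ of degree $\ell$ is *hyperbolic* with respect to $e$ if $P(e)\ne0$ and the roots $\lambda_1(y),\dots,\lambda_\ell(y)$ of $t\mapsto P(te-y)$ are always real. Its *hyperbolicity cone* is $\{y:\lambda(y)\ge0\}$. The semidefinite cone corresponds to $P=\det$. According to the preprint [15], some hyperbolicity cones are not even projections of spectrahedra. Exponential smoothing of hyperbolic eigenvalues was used for first-order methods by Renegar [17].

### 3.1 Compatibility

In place of the exponential of [20] we use the remainder of the logarithmic series. For an integer $p\ge1$ and $s>0$, let
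$$\varphi(s):=\ln\Big(1+\frac1s\Big)-\sum_{j=1}^p\frac1{j(1+s)^j}=\int_s^\infty\frac{dt}{t(1+t)^{p+1}}.$$
This function is positive, convex and decreasing. It is a logarithmic barrier near $0$ and decays quickly away from $0$. Direct differentiation gives
$$\frac{\varphi''(s)}{|\varphi'(s)|}=\frac{p+1}{1+s}+\frac1s,\qquad\frac{|\varphi'''(s)|}{\varphi''(s)}\le\frac{p+2}{1+s}+\frac2s. \tag{3}$$
For $0<s\le1$ we have $1+s\ge2^s$, and so
$$\varphi(s)\le\frac{(1+s)^{-p}}{ps}\le\frac{2^{-ps}}{ps}. \tag{4}$$

The following fact is proved in the appendix. A related transfer of self-concordance to separable spectral functions is due to Peña and Sendov [16].

**Proposition 3.1** *Let $S\succ0$ and $H$ be symmetric matrices with $\pm H\preceq\tau(I+S)$. The derivatives of $g(S)=\operatorname{Tr}\varphi(S)$ along $H$ satisfy $g''\ge0$ and*
$$|g'''|\le12\,(g'')^{3/2}+9(p+2)\tau\,g''. \tag{5}$$

### 3.2 The log-remainder barrier

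Split the indices into packing constraints $I_+$ and covering constraints $I_-$. Put $S_i(x):=e_i-\mathcal A_ix$ for $i\in I_+$, and $S_i(x):=\mathcal A_ix-e_i$ for $i\in I_-$. Let
$$G_\delta:=\{x\in\mathbf K:\ S_i(x)\succeq\delta e_i,\ i=1,\dots,m\}.$$
If $I_-=\emptyset$, then $G_\delta=(1-\delta)G$.

**Theorem 3.1** *Let $\mathbf C_i$ be the hyperbolicity cone of a polynomial of degree $\ell_i$ with respect to $e_i$, and let $N=\sum_i\ell_i$. Let $\delta\in(0,1)$, and suppose that $G_\delta\neq\emptyset$. Put*
$$k=\frac{\vartheta_-}{\delta^2},\qquad L=\log_2\Big(2+\frac Nk\Big),\qquad p=\Big\lceil\frac L\delta\Big\rceil,\qquad g(x)=\sum_{i,j}\varphi\big(\lambda_j(S_i(x))\big).$$
*Then*
$$\Phi(x)=-196k\ln(k-g(x))+(9p+19)^2F_-(x)$$
*is an s.c.b. with parameter $O(1)kL^2$ for a set $\tilde G$ with $G_\delta\subseteq\tilde G\subseteq G_0$.*

**Proof.** $1^0$. Let $\Omega$ be the set on which all $S_i(x)\in\operatorname{int}\mathbf C_i$, and let $g_i$ be the contribution of the $i$th constraint to $g$. Locally, $g_i$ is the contour integral of $\frac1{2\pi\mathrm i}\varphi(z)\,\partial_z\ln P_i(ze_i-S_i(x))$, where $P_i$ is the $i$th polynomial. So $g$ is smooth on $\Omega$, and it tends to $+\infty$ at $\partial\Omega$.

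$2^0$. We use the Lax conjecture, proved in [5, 10]. It says that if $P$ is hyperbolic of degree $\ell$ with respect to $e$, then for any $y,z$ there are real symmetric $\ell\times\ell$ matrices $S,H$ with
$$P(te+ay+bz)=P(e)\det(tI+aS+bH)\quad\text{for all }t,a,b.$$
Apply it with $y=S_i(x)$ and $z=DS_i(x)[h]$. Then $g_i(x+th)=\operatorname{Tr}\varphi(S+tH)$. In particular $g_i$ is convex.

For $x\in\Omega$ we have $\mathcal A_ix\preceq e_i+S_i(x)$, for both types of constraint. Thus, if also $x\in\operatorname{int}\mathbf K$, (2) gives $\pm H\preceq|h|_x(I+S)$. So each $g_i$ satisfies (5) with $\tau=|h|_x$. Their sum does too, because $\sum_i(g_i'')^{3/2}\le(g'')^{3/2}$.

$3^0$. On $G_\delta$, (4) gives $g\le N\varphi(\delta)\le N2^{-L}<k$. Apply Lemma 2.1 with $R=k$, $c=6$ and $\beta=9(p+2)$. Since $9p+19\le37L/\delta$, the parameter is $O(1)kL^2$. ■

## 4 Product Structure in the Primary Domain

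From now on all constraints are packing constraints. Let $\mathbf K=\mathbf K_1\times\dots\times\mathbf K_r$ and $F_-=\sum_jF_j$, where $F_j$ is a $\vartheta_j$-s.c.b. for $\mathbf K_j$. Put
$$\vartheta_-=\sum_j\vartheta_j,\qquad\vartheta_*:=\sum_j\vartheta_j^2,\qquad k_*:=\vartheta_*/\delta^2.$$
The case $r=1$ is allowed, so no cone is excluded.

Let $\mathcal A=(\mathcal A_1,\dots,\mathcal A_m)$ and $Y=\mathcal A\mathbb R^n$. On $Y$, define
$$\|y_i\|:=\min\{t:-te_i\preceq y_i\preceq te_i\},\qquad\|y\|:=\max_i\|y_i\|.$$
A *state* is a functional $y\mapsto\langle\alpha,y_i\rangle$ with $\alpha\in\mathbf C_i^*$ and $\langle\alpha,e_i\rangle=1$. The norm $\|y\|$ is the largest absolute value of a state at $y$. Fix states $\alpha_1,\dots,\alpha_M$ such that
$$\|y\|\le2\max_l|\alpha_l(y)|\qquad(y\in Y). \tag{6}$$
The usual volume bounds for nets allow the following choices:

- $M=m$ for linear constraints;
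- $M\le m9^\ell$ for matrix inequalities of size at most $\ell$, from a $\frac14$-net of the unit sphere;
- $M\le m5^\ell$ for arbitrary cones of dimension at most $\ell$, from a $\frac12$-net of the states in the dual norm.

### 4.1 A Euclidean norm

The next statement bounds a Hilbert space factorization norm by barrier parameters. The closest work we know is that of Brown, Pashkovich and Tunçel [1], who normalize factorizations over homogeneous cones.

**Proposition 4.1** *There is a Euclidean norm $|\cdot|$ on $Y$ such that $|\mathcal Ax|^2\le\vartheta_*$ for all $x\in G$, and $|\alpha_l(y)|\le|y|$ for all $l$ and all $y\in Y$.*

**Proof.** $1^0$. Let $\mathcal S$ be the closed convex set of quadratic forms $\Sigma$ on $Y^*$ such that $\Sigma(\alpha)\ge\alpha(\mathcal Ax)^2$ for all $\alpha\in Y^*$ and $x\in G$. These forms are positive definite, since $\mathcal AG$ spans $Y$.

It suffices to find $\Sigma\in\mathcal S$ with $\max_l\Sigma(\alpha_l)\le\vartheta_*$. We can then take $|\cdot|$ to be the norm dual to $(\Sigma/\vartheta_*)^{1/2}$.

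The $\alpha_l$ span $Y^*$, so $\max_l\Sigma(\alpha_l)$ has compact sublevel sets in $\mathcal S$. By the minimax theorem, it is enough to show that for every probability vector $\mu$,
$$\inf_{\Sigma\in\mathcal S}\sum_l\mu_l\Sigma(\alpha_l)\le\vartheta_*. \tag{7}$$
We may assume $\mu>0$. Indeed, mixing $\mu$ with an $\epsilon$-share of the uniform vector multiplies the left side by at least $1-\epsilon$.

$2^0$. Let $a_l=\mathcal A^*\alpha_l\in\mathbf K^*$, with components $a_{lj}\in\mathbf K_j^*$. For $\epsilon>0$ put
$$q_j(w)=\sum_l\mu_l\langle a_{lj},w\rangle^2+\epsilon\|w\|_2^2,$$
and let $w_j$ minimize $F_j+q_j/2$. Then $-DF_j(w_j)=q_j(w_j,\cdot)$, where $q_j(\cdot,\cdot)$ is the associated bilinear form. By (B3) with $y=0$, $q_j(w_j)\le\vartheta_j$.

For $x\in G$, (B2) gives $|x_j|_{w_j}^2\le q_j(w_j,x_j)^2\le\vartheta_jq_j(x_j)$. The numbers $\langle a_{lj},x_j\rangle$ are nonnegative, and their sum over $j$ is at most $1$. Hence
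$$\sum_j\vartheta_j^{-1}|x_j|^2_{w_j}\le1+\epsilon\|x\|_2^2.$$

$3^0$. Define $\Sigma_\epsilon(\alpha)=\sum_j\vartheta_j\big(|(\mathcal A^*\alpha)_j|^*_{w_j}\big)^2$. By Cauchy–Schwarz,
$$\alpha(\mathcal Ax)^2\le(1+\epsilon\|x\|_2^2)\,\Sigma_\epsilon(\alpha)\qquad(x\in G).$$
By (B1),
$$\sum_l\mu_l\Sigma_\epsilon(\alpha_l)\le\sum_j\vartheta_jq_j(w_j)\le\vartheta_*.$$
Since $\mu>0$, the forms $\Sigma_\epsilon$ are bounded. Any limit point as $\epsilon\to0$ lies in $\mathcal S$ and proves (7). ■

### 4.2 The entropic construction

We use the entropic barrier of Bubeck and Eldan [2], with a Gaussian reference measure. We bound it by a squared norm plus a small-ball exponent, an estimate familiar from the theory of Gaussian measures [7].

**Theorem 4.1** *For $\delta\in(0,1)$, the set $G$ has a $\delta$-approximation with an s.c.b. of parameter at most*
$$\vartheta_-+16k_*\big[1+4\ln(1+M/k_*)\big].$$
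*In particular, we can achieve:*

*(i) $\vartheta_-+O(1)k_*\ln(1+m/k_*)$ for linear constraints;*

*(ii) $O(1)k_*[\ell+\ln(2+m/k_*)]$ for matrix inequalities of size at most $\ell$, and for secondary cones of dimension at most $\ell$.*

**Proof.** $1^0$. Give $Y$ the Euclidean structure of Proposition 4.1. Let $\gamma$ be the Gaussian measure $N(0,\sigma^2I)$ on $Y$, where
$$\frac{\delta^2}{8\sigma^2}=\ln\Big(1+\frac M{k_*}\Big).$$
With $Q=\{y\in Y:\|y\|\le1\}$, define
$$\Lambda(v)=\ln\int_Q\exp\{\langle v,z\rangle\}\,d\gamma(z),\qquad f(y)=\sup_v\,[\langle v,y\rangle-\Lambda(v)].$$

The derivatives $\Lambda''$ and $\Lambda'''$ are the second and third central moments of a one-dimensional marginal of a log-concave measure. A centered log-concave random variable satisfies $|\mathbf E\xi^3|\le2(\mathbf E\xi^2)^{3/2}$ [2, Lemma 2]. So $\Lambda$ is self-concordant on $Y$.

Conjugation preserves self-concordance [14, Section 2.4]. Hence $f$ is self-concordant on its domain, which is $\operatorname{int}Q$. Also $f\ge-\Lambda(0)\ge0$.

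$2^0$. Let $Z=\{z\in Y:\max_l|\alpha_l(z)|\le\delta/2\}$ and $y\in(1-\delta)\mathcal AG$. By (6), $y+Z\subseteq Q$. Since $Z$ is symmetric, translating the integral gives
$$\Lambda(v)\ge\langle v,y\rangle-\frac{|y|^2}{2\sigma^2}+\ln\int_Z\cosh\langle v-\sigma^{-2}y,z\rangle\,d\gamma(z).$$
Therefore $f(y)\le|y|^2/(2\sigma^2)-\ln\gamma(Z)$. The first term is at most $4k_*\ln(1+M/k_*)$.

Each $\alpha_l$ has variance at most $\sigma^2$. So the $l$th slab in $Z$ has measure at least $1-\exp\{-\delta^2/(8\sigma^2)\}=M/(M+k_*)$. Šidák's inequality [18] says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus $-\ln\gamma(Z)\le M\ln(1+k_*/M)<k_*$, and
$$f(y)<R:=k_*\big[1+4\ln(1+M/k_*)\big].$$

$3^0$. Apply Lemma 2.1 to $g(x)=f(\mathcal Ax)$ with $c=1$ and $\beta=0$. This proves the first claim, and (ii) follows. Part (i) follows too when $m\ge k_*$. When $m<k_*$, use the logarithmic barrier for $G$ itself, whose parameter is $\vartheta_-+m$. ■

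## 5 Arbitrary Cones in the Secondary Domain

We keep the notation of Section 4. Now each $\mathbf C_i$, of any dimension, comes with a $\nu$-s.c.b. $B_i$, normalized by $B_i(e_i)=0$.

### 5.1 Compatibility

Put $\eta=\delta/16$ and $\epsilon=\eta/(\nu\ln(1/\eta))$. We consider two smoothings of the gauge of the $i$th constraint:
$$\psi_i^0(y)=\min_t\,\big[t+\epsilon B_i(te_i-y_i)\big],\qquad\psi_i^1(y)=\min_{z\in Y}\Big[\psi_i^0(y-z)+\frac{|z|^2}{2\eta}\Big].$$
The first is smoothing by a barrier, in the spirit of [12]. The second is its Moreau envelope in the norm of Proposition 4.1.

**Proposition 5.1** *Both functions are convex and $\mathcal C^3$ on $Y$, and their gradients are states. For $y\in\mathcal A\mathbf K$, both satisfy*
$$(1-\eta)\|y_i\|-2\eta\le\psi_i(y)\le\|y_i\|+2\eta. \tag{8}$$
*Along any direction $v\in Y$,*
$$|(\psi_i^0)'''|\le\frac{2\|v\|}\epsilon\,(\psi_i^0)'',\qquad|(\psi_i^1)'''|\le\frac{2|v|}{\sqrt{\epsilon\eta}}\,(\psi_i^1)''. \tag{9}$$

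**Proof.** $1^0$. By (B2) and (B3), $-DB_i(s)\in\mathbf C_i^*$ and $-DB_i(s)[s]\le\nu$. So $-DB_i(s)[e_i]\le\nu/t$ when $s\succeq te_i$ and $t>0$. Hence the minimum defining $\psi_i^0$ is attained.

Let $s$ be the argument of $B_i$ at the minimizer. Optimality in $t$ gives $-\epsilon DB_i(s)[e_i]=1$, so the gradient $-\epsilon DB_i(s)$ is a state. By (6), $\psi_i^0$ is then $2$-Lipschitz in $|\cdot|$. Therefore the minimum defining $\psi_i^1$ is attained, and
$$\psi_i^0-2\eta\le\psi_i^1\le\psi_i^0.$$
The gradient of $\psi_i^1$ at $y$ is the gradient of $\psi_i^0$ at $y-z$, for the optimal $z$. Convexity and smoothness follow from Lemma 2.2.

$2^0$. The function $B_i$ decreases along $\mathbf C_i$, and $\frac d{dt}B_i(te_i)\ge-\nu/t$. Let $y_i\succeq0$. Every admissible $t$ exceeds $\|y_i\|$, and $B_i(te_i-y_i)\ge B_i(te_i)\ge-\nu t$. As $\epsilon\nu\le\eta$, we get $\psi_i^0(y)\ge(1-\eta)\|y_i\|$.

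Taking $t=\|y_i\|+\eta$ gives $\psi_i^0(y)\le\|y_i\|+\eta+\epsilon\nu\ln(1/\eta)$. This proves (8).

$3^0$. By Lemma 2.2 and the self-concordance of $B_i$, both functions satisfy $|\psi'''|\le2\epsilon^{-1/2}(\psi'')^{3/2}$. The same lemma gives $(\psi_i^1)''\le|v|^2/\eta$ and $(\psi_i^0)''\le\epsilon|v_i|_s^2$, where $|\cdot|_s$ is the local norm of $B_i$.

Apply (B2) to the two vectors $\|v\|e_i\pm v_i\in\mathbf C_i$ and use the triangle inequality. We obtain $|v_i|_s\le-\|v\|\,DB_i(s)[e_i]=\|v\|/\epsilon$. Now (9) follows. ■

### 5.2 The barrier

**Theorem 5.1** *Let every $\mathbf C_i$ have a $\nu$-s.c.b., and let $\delta\in(0,1)$. Then $G$ has $\delta$-approximations with barrier parameters at most*

*(i) $O(1)\,k\,[\nu^2\ln^2(2/\delta)+\ln^2(2+m/k)]$;*

*(ii) $O(1)\,k_*[\nu\ln(2/\delta)+\ln^2(2+m/k_*)]$.*

**Proof.** $1^0$. For (i) take $\psi_i=\psi_i^0$ and $\bar k=k$. For (ii) take $\psi_i=\psi_i^1$ and $\bar k=k_*$. Put
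$$p=\Big\lceil\frac2\delta\log_2\Big(2+\frac m{\bar k}\Big)\Big\rceil,\qquad s_i(x)=1-4\eta-\psi_i(\mathcal Ax),\qquad g=\sum_i\varphi(s_i).$$
The function $g$ is convex on $\Omega=\{x:s_i(x)>0\ \forall i\}$ and tends to $+\infty$ at $\partial\Omega$.

By (8), $\Omega\cap\mathbf K\subseteq G$. Also by (8), $s_i\ge\delta/2$ on $(1-\delta)G$. There, (4) gives $g<\bar k$.

$2^0$. Let $x\in\Omega\cap\operatorname{int}\mathbf K$. Then $|\psi_i'|\le\tau$ and $|\psi_i'''|\le\beta_0\tau\psi_i''$ along $\mathcal Ah$, with the following choices.

- In case (i), $\tau=|h|_x$ and $\beta_0=2/\epsilon$. Here (2) gives $\|\mathcal Ah\|\le|h|_x$.
- In case (ii), $\tau=2|\mathcal Ah|$ and $\beta_0=(\epsilon\eta)^{-1/2}$.

Consider one term $\zeta=\varphi(s)$ of $g$, and drop the index. We have
$$\zeta''=\varphi''\psi'^2+|\varphi'|\psi'',\qquad\zeta'''=|\varphi'''|\psi'^3+3\varphi''\psi'\psi''+|\varphi'|\psi'''.$$
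By (3),
$$|\zeta'''|\le\big[3(p+1+1/s)|\psi'|+\beta_0\tau\big]\zeta''.$$
If $s\ge1/(p+1)$, then $|\psi'|/s\le(p+1)\tau$. Otherwise $\varphi''(s)\ge1/(3s^2)$, and so $|\psi'|/s\le\sqrt{3\zeta''}$. Summing over $i$, we get
$$|g'''|\le6(g'')^{3/2}+\beta\tau g'',\qquad\beta:=6(p+1)+\beta_0.$$

$3^0$. In case (i), apply Lemma 2.1 with $R=k$ and $c=3$.

In case (ii), let $\hat g(x)=g(x)+2\beta^2|\mathcal Ax|^2$. Then $\hat g''=g''+\beta^2\tau^2$, so $|\hat g'''|\le7(\hat g'')^{3/2}$. On $(1-\delta)G$ we have $\hat g<R:=k_*+2\beta^2\vartheta_*$. Apply Lemma 2.1 to $\hat g$, with $c=7/2$ and no compatibility term. The parameter is $\vartheta_-+81R$.

Substituting the values of $p$, $\epsilon$ and $\eta$ gives both bounds. ■

## 6 Required Accuracy and the Barrier Parameter

### 6.1 An exchange inequality

Nemirovski and Semenov [11] and Wells [21] showed that some functions on Hilbert space cannot be uniformly approximated with control of the second derivative's continuity. Their examples suggested the argument below, which uses Lindeberg's method of exchanging one coordinate at a time.

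**Lemma 6.1** *Let $T\subset\mathbb R^q$ be a symmetric convex body. Let $\frac12T\subseteq S\subseteq T$, and let $F$ be a $\vartheta$-s.c.b. for $S$. Let $X$ and $X'$ be bounded random vectors, each with i.i.d. coordinates, such that $X_1$ and $X_1'$ have the same first two moments. Suppose that, for some $\Delta>0$,*
$$\mathbf E\operatorname{dist}^2(X',T)-\mathbf E\operatorname{dist}^2(X,\tfrac14T)\ge\Delta q.$$
*Then, with $\mu=\mathbf E|X_1|^3+\mathbf E|X_1'|^3$,*
$$\vartheta\ge\frac{\Delta^3q}{6\mu^2\ln6}.$$

**Proof.** Normalize $F$ so that $\min F=F(y_0)=0$. If $u\in\frac14T$, then $u=\frac56z+\frac16y_0$ with $z\in\frac12T\subseteq S$. Concavity of $\exp\{-F/\vartheta\}$ gives $F(u)\le\vartheta\ln6$.

For $\lambda>0$, let $w(u)=\min_y[F(y)+\frac\lambda2\|u-y\|_2^2]$. Then
$$\frac\lambda2\operatorname{dist}^2(u,T)\le w(u)\le\vartheta\ln6+\frac\lambda2\operatorname{dist}^2(u,\tfrac14T).$$
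By Lemma 2.2, $w''\le\lambda$ and $|w'''|\le2\lambda^{3/2}$ along unit vectors, everywhere in $\mathbb R^q$.

Take $X$ and $X'$ independent, and replace the coordinates of $X$ by those of $X'$ one at a time. By Taylor's formula, each replacement changes the expectation of $w$ by at most $\mu\lambda^{3/2}/3$. Hence
$$\tfrac12\lambda\Delta q-\vartheta\ln6\le\tfrac13q\mu\lambda^{3/2}.$$
Take $\sqrt\lambda=\Delta/\mu$. ■

### 6.2 The lower bounds

A product of $r$ Lorentz cones has $\vartheta_-=2r$, so below $k=2r/\delta^2$. We make no effort to optimize the constant $c$, which is very small.

**Theorem 6.1** *There is an absolute constant $c>0$ with the following properties. Let $r\ge1$ and $m\ge2$ be integers, and let $0<\delta\le1/128$.*

*(i) There are a product $\mathbf K$ of $r$ Lorentz cones and $m$ linear packing constraints, with functionals positive on $\operatorname{int}\mathbf K$, such that every s.c.b. for every $\delta$-approximation of $G$ has parameter at least $c\,k\ln(1+m/k)$.*

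*(ii) For every integer $\nu\ge2$ there are such a $\mathbf K$ and $m$ packing constraints, whose secondary cones have $\nu$-s.c.b.'s, for which the parameter is at least $c\,\nu\min\{m,k\}$.*

**Proof.** $1^0$. Put $d_0=2^{14}$, $b=\lfloor2^{-14}\delta^{-2}\rfloor\ge1$ and $k_0=rb$. Then $2^{-16}k\le k_0\le k$. Fix an integer $d$ with $d=1$ or $d\ge d_0$, and an integer $k'$ with $1\le k'\le k_0$.

Let $\mathbf K_j=\{(t_j,z_j):\|z_j\|_2\le t_j\}$, where $z_j$ consists of $b$ blocks $z_{j\iota}\in\mathbb R^d$. Select $k'$ of the $k_0$ blocks. For each selected block, impose
$$t_j+\|z_{j\iota}\|_1/\sqrt d\le1. \tag{10}$$
This is a system of $2^d$ linear constraints, whose functionals are positive on $\operatorname{int}\mathbf K$. It is also a single packing constraint in the cone $\{(t,z):t\ge\|z\|_1/\sqrt d\}$, with $e=(1,0)$. That cone has dimension $d+1$, so it has a $(d+1)$-s.c.b. [9].

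We claim that every s.c.b. for a $\delta$-approximation $\tilde G$ has parameter $\Omega(k'd)$.

$2^0$. Consider the slice on which all $t_j=1-2\delta$, the unselected blocks vanish, and the selected ones are $z_{j\iota}=2\delta u_{j\iota}/\sqrt d$. Here $u\in\mathbb R^q$ with $q=k'd$. The slice of $G$ is
$$T=\Big\{u:\ \|u_{j\iota}\|_1\le d\ \ \forall j,\iota;\quad\sum_\iota\|u_{j\iota}\|_2^2\le\frac{d(1-2\delta)^2}{4\delta^2}\ \ \forall j\Big\}.$$
The slice of $(1-\delta)G$ contains $\frac12T$, and $u=0$ corresponds to an interior point of $(1-\delta)G$. So the barrier for $\tilde G$ restricts to a barrier, with the same parameter, for a set $S$ with $\frac12T\subseteq S\subseteq T$.

Since $(1-2\delta)^2/(4\delta^2)\ge2^{10}b$, we have
$$\|u\|_\infty\le256\ \text{ and }\ \max_{j,\iota}\|u_{j\iota}\|_1\le d/4\quad\Longrightarrow\quad u\in\tfrac14T. \tag{11}$$

$3^0$. Suppose $d=1$. Let $X_1=\pm\frac14$ with equal probabilities. Let $X_1'=\pm2$ with probability $2^{-7}$ each, and $X_1'=0$ otherwise. Both variances equal $\frac1{16}$. By (11), $X\in\frac14T$, while $\mathbf E\operatorname{dist}^2(X',T)\ge q/64$.

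Suppose $d\ge d_0$. Let $X_1=\pm256$ with probability $2^{-15}$ each, and $X_1=0$ otherwise. Let $X_1'=\pm2$ with equal probabilities. Both variances equal $4$, and $\mathbf E|X_1|=1/64$. Every $u\in T$ has $\|X'-u\|_1\ge q$, so $\operatorname{dist}^2(X',T)\ge q$.

By (11), zeroing the blocks of $X$ whose $\ell_1$-norm exceeds $d/4$ produces a point of $\frac14T$. Apply Markov's inequality to each block, conditionally on a given coordinate being nonzero. This gives
$$\mathbf E\operatorname{dist}^2(X,\tfrac14T)\le4q\cdot\frac{256+d/64}{d/4}\le\frac q2.$$
In both cases Lemma 6.1 proves the claim.

$4^0$. For (i), if $m\ge2^{d_0}k_0$, take $k'=k_0$ and $d=\lfloor\log_2(m/k_0)\rfloor$. Otherwise take $d=1$ and $k'=\min\{k_0,\lfloor m/2\rfloor\}$. In both cases $k'2^d\le m$, and
$$k'd=\Omega\big(k_0\ln(1+m/k_0)\big)=\Omega\big(k\ln(1+m/k)\big).$$
For (ii), take $k'=\min\{m,k_0\}$. Take $d=\nu-1$ if $\nu>d_0$, and $d=1$ otherwise.

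In both parts, repeat constraints if necessary to have exactly $m$ of them. ■

**Corollary 6.1** *Let $0<\delta\le1/128$ and $m\ge2r$. Over all products of $r$ Lorentz cones and all systems of $m$ linear packing constraints, the worst-case value of the least barrier parameter of a $\delta$-approximation is*
$$\Theta\Big(\frac r{\delta^2}\ln\Big(1+\frac{m\delta^2}r\Big)\Big).$$

**Proof.** Combine Theorems 4.1(i) and 6.1(i). Here $k_*=2k$, and $\vartheta_-\le\min\{m,k\}\le k\log_2(1+m/k)$. ■

Thus, for a general primary cone, no choice of approximation or barrier removes the factor $\vartheta_-/\delta^2$ from (1). Also, the logarithmic dependence on the degree in Theorem 3.1 has no analogue for the barrier parameter of a general secondary cone. For products of Lorentz cones, with $m\ge k$, $\nu\ge\ln^2(2+m/k)$ and $\delta\le1/128$, Theorem 5.1(ii) is optimal in the worst case up to the factor $\ln(2/\delta)$.

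## 7 Conclusion and Future Work

The worst-case barrier parameter is now known, up to a constant, for linear packing constraints over products of Lorentz cones in the range of Corollary 6.1. Three questions remain.

1. Can $k_*$ be replaced by $k$ in Theorems 4.1 and 5.1(ii)? A single large semidefinite primary cone is the natural test case.
2. Does the first power of $\ln N$ suffice for matrix inequalities with large blocks?
3. Is there a barrier with the parameter of Theorem 4.1 that is as easy to evaluate as the one in Theorem 3.1?

## APPENDIX

We prove Proposition 3.1. The proof writes divided differences as integrals against splines [3], as is done for higher-order spectral shift functions [4].

**Proof of Proposition 3.1.** $1^0$. By continuity we may assume that $S=\operatorname{Diag}(s_i)$ has distinct eigenvalues. Indeed, adding a small positive diagonal matrix to $S$ preserves the hypothesis. The standard formulas (see [6, Section 6.6] or the appendix of [20]) read
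$$g''=\sum_{i,j}\varphi'[s_i,s_j]H_{ij}^2,\qquad g'''=2\sum_{i,j,l}\varphi'[s_i,s_j,s_l]H_{ij}H_{jl}H_{li},$$
where brackets denote divided differences. All terms of $g''$ are nonnegative.

By Taylor's formula with integral remainder, if the nodes are not all equal,
$$\varphi'[a,b]=\int\varphi''(s)\,\mathbf 1_{(s,\infty)}[a,b]\,ds,\qquad\varphi'[a,b,c]=\int\varphi'''(s)\,(\cdot-s)_+[a,b,c]\,ds.$$
The second kernel vanishes unless $s$ separates the nodes. If $s$ separates $a$ from $b$ and $c$, it equals $|a-s|/((b-a)(c-a))$. Therefore
$$g''=\sum_i\varphi''(s_i)H_{ii}^2+\int\varphi''\xi_2\,ds,\qquad g'''=\sum_i\varphi'''(s_i)H_{ii}^3+\int\varphi'''\xi_3\,ds,$$
where
$$\xi_2(s)=2\sum_{s_j<s<s_i}\frac{H_{ij}^2}{s_i-s_j},\qquad\xi_3(s)=6\sum_j|s-s_j|\;v_j^THv_j.$$
Here $(v_j)_i=H_{ij}/(s_i-s_j)$ if $s$ separates $s_i$ from $s_j$, and $(v_j)_i=0$ otherwise.

$2^0$. Suppose that $\pm H\preceq w(S)$ for an affine function $w$. Then $|H_{ii}|\le w(s_i)$, and
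$$|\xi_3(s)|\le6\sum_{s_j<s<s_i}H_{ij}^2\,\frac{(s-s_j)w(s_i)+(s_i-s)w(s_j)}{(s_i-s_j)^2}=3w(s)\xi_2(s).$$
Let $\rho$ be the operator norm of $S^{-1/2}HS^{-1/2}$. Both $w(s)=\tau(1+s)$ and $w(s)=\rho s$ are admissible. By (3),
$$|\varphi'''(s)|\min\{\tau(1+s),\rho s\}\le[(p+2)\tau+2\rho]\,\varphi''(s).$$
Hence
$$|g'''|\le3[(p+2)\tau+2\rho]\,g''. \tag{12}$$

$3^0$. It remains to bound $\rho$. Consider the principal block of $S^{-1/2}HS^{-1/2}$ on the indices with $s_i\ge1/(p+1)$. Its norm is at most $(p+2)\tau$, because $(1+s_i)/s_i\le p+2$ there.

For any other entry, label the indices so that $s_j\le s_i$. Then $s_j<1/(p+1)$. Since $-\varphi'(s)=s^{-1}(1+s)^{-p-1}$,
$$\varphi'[s_i,s_j]\ge\frac{(1+s_j)^{-p-1}}{s_is_j}\ge\frac1{3s_is_j}.$$
So these remaining entries have squared Frobenius norm at most $3g''$. Thus $\rho\le(p+2)\tau+\sqrt{3g''}$. Substituting this into (12) gives (5). ■
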